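\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\N}{\mathbb N}\newcommand{\R}{\mathbb R}
\newcommand{\BC}{\mathrm{BC}}\newcommand{\B}{\mathrm{B}}
\newcommand{\nn}{\underline{n}_0}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator*{\bigconv}{\mbox{\LARGE$\ast$}}

\begin{document}
\title[]{Sign changes determine the multiplicity patterns needed for
extreme expectations of Bernoulli convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mattner (2022) showed that, among convolutions of $n$ Bernoulli laws with $r$ prescribed
initial moments, the expectation of any function $g$ is maximised by a shifted convolution of
at most $r$ binomial laws. We allow $r$ arbitrary prescribed expectations and restrict the
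sizes of the binomial factors. Suppose that $g$, the constraint functions, and the constant $1$
are linearly independent, and that their linear combinations have at most $N$ sign changes.
Then some maximiser has at most $r$ factors and a multiplicity pattern of index at most $N$.
In particular, at most $N/2$ of its factors comprise more than one trial. Every pattern allowed
by these two bounds belongs to the unique maximiser of some such problem with at most $r$
constraints.

For $r<n$ prescribed initial moments, and $g$ crossing each polynomial of degree at most $r$ at
most $r+1+s$ times, this leaves at most $2\sum_{j\le s}\binom{n-1}{j}$ candidate laws, whatever
$r$ is. For point probabilities, for example, $2n$ candidates suffice.
\end{abstract}
\maketitle

\section{Introduction and results}

Let $n\in\N$, and let $\B_t\coloneqq(1-t)\delta_0+t\delta_1$ for $t\in[0,1]$. The
\emph{Bernoulli convolutions}
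\[
 \BC_p\coloneqq\bigconv_{i=1}^n\B_{p_i}\quad\text{for }p\in[0,1]^n
\]
count successes in independent trials, and include the binomial laws
$\B_{k,t}\coloneqq\B_t^{\ast k}$ with $k\le n$. They are also the laws on $\{0,\dots,n\}$ with
real-rooted generating polynomials. In that role they arise in combinatorics, often with a few
moments known and $p$ unknown; see Pitman (1997). One would then like to bound
$\BC_p\,g\coloneqq\int g\,\mathrm d\BC_p$ exactly in terms of what is known.

If the mean is given, shifted binomial laws are extremal, by Chebyshev (1846) for tail
probabilities and by Hoeffding (1956, Corollary 2.1) for all $g$. Kleiner (2026) gives a recent
application. If the first $r$ moments are given, then by Mattner (2022, Theorem 1.1) it suffices
to consider vectors $p$ with at most $r$ distinct coordinates in $]0,1[$. That theorem leaves
open how often each value occurs, and so leaves a number of candidates which can be of order
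$n^{r+1}$. We show that the multiplicities are governed by a count of sign changes, also under
constraints other than moments, and we find exactly which multiplicity patterns are needed.

Put $\underline k\coloneqq\{1,\dots,k\}$ and $\underline k_0\coloneqq\{0,\dots,k\}$. Each
Bernoulli convolution has exactly one parameter in
\[
 \Sigma\coloneqq\{p\in[0,1]^n:p_1\le\dots\le p_n\}.
\]
For $p\in\Sigma$, let $Q(p)$ be the set of its coordinate values in $]0,1[$, let
$M(p)\subseteq Q(p)$ consist of those taken at least twice, and let $R(p)$ be the set of its
coordinate values in $\{0,1\}$. With $p_0\coloneqq0$ and $p_{n+1}\coloneqq1$, all multiplicities
are recorded by the \emph{jump set}
\[
 J(p)\coloneqq\{i\in\nn:p_i<p_{i+1}\},\qquad\text{for which }\#J(p)=\#Q(p)+1.
\]
A \emph{run} of a set $J\subseteq\nn$ is a maximal set of consecutive integers in $J$. It is
\emph{inner} if it contains neither $0$ nor $n$, and \emph{odd} if its cardinality is odd.
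The \emph{index} of $J$ is
\[
 \ind J\coloneqq\#J+\#\{\text{odd inner runs of }J\}.
\]

For a real function $u$ on a finite subset of $\R$, let $V^-(u)$ be its number of sign changes,
zeros being discarded. For $r,N\in\N_0$, a \emph{problem of type $(r,N)$} consists of functions
$g,h_1,\dots,h_r:\nn\to\R$ and a vector $c\in\R^r$ such that $1,h_1,\dots,h_r,g$ are linearly
independent,
\begin{equation}\label{eq:N}
 V^-(u)\le N\quad\text{for every }u\in U\coloneqq\operatorname{span}\{1,h_1,\dots,h_r,g\},
\end{equation}
and
\begin{equation}\label{eq:D}
 D\coloneqq\{p\in\Sigma:\BC_p\,h_\ell=c_\ell\text{ for }\ell\in\underline r\}\ne\emptyset.
\end{equation}
Its \emph{maximisers} are those of $D\ni p\mapsto\BC_p\,g$. Linear independence forces $r<n$.
It excludes only redundant constraints and objectives fixed by the constraints.
Condition~\eqref{eq:N} always holds with $N=n$, and it is unchanged if $g$ is replaced by $-g$.

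\begin{Thm}\label{thm:main}
Every problem of type $(r,N)$ has a maximiser $p$ with
\begin{equation}\label{eq:main}
 \#J(p)\le r+1\quad\text{and}\quad\ind J(p)\le N.
\end{equation}
For such a $p$, with $n_t\coloneqq\#\{i\in\underline n:p_i=t\}$, we have
\begin{equation}\label{eq:law}
 \BC_p=\delta_{n_1}\ast\bigconv_{t\in Q(p)}\B_{n_t,t},\qquad
 \#Q(p)\le r,\qquad 2\,\#M(p)+\#R(p)\le N.
\end{equation}
\end{Thm}

Mattner's theorem is the first inequality in~\eqref{eq:main} for $h_\ell(x)=x^\ell$.
The next result shows that no jump set can be removed from the family~\eqref{eq:main}, if all
problems with at most $r$ constraints and at most $N$ sign changes are to be covered.

\begin{Thm}\label{thm:converse}
For every nonempty $J\subsetneq\nn$ there is a problem of type $(\#J-1,\ind J)$, with $g$ and
the $h_\ell$ polynomials, which has exactly one maximiser $p$, and for which $J(p)=J$.
\end{Thm}

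The constraints used there are in general not the first moments. If the first moments are
prescribed, then Theorem~\ref{thm:main} leads to a finite list of candidates.

\begin{Thm}\label{thm:moments}
Let $0\le r<n$, let $h_\ell(x)=x^\ell$ for $\ell\in\underline r$, and assume~\eqref{eq:D}.

\textup{(a)} For each $C\subseteq\nn$ with $k\coloneqq(r+1-\#C)/2\in\N_0$, there is at most one
$p\in D$ such that $J(p)\setminus C$ is covered by $k$ sets of the form $\{j,j+1\}$.

\textup{(b)} For $s\in\N_0$, let $D_s$ be the set of the points in \textup{(a)} which arise from
sets $C$ with $\#(C\setminus\{0,n\})\le s$. Then
\[
 \#D_s\le2\sum_{j=0}^s\binom{n-1}{j}.
\]
The maximum and the minimum of $\BC_p\,g$ over $p\in D$ are attained in $D_s$ whenever
$g:\nn\to\R$ satisfies
\begin{equation}\label{eq:s}
 V^-(g-\pi)\le r+1+s\quad\text{for every polynomial $\pi$ of degree at most $r$}.
\end{equation}

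\textup{(c)} Every $p\in D$ with $\#Q(p)\le r$ is the only maximiser over $D$ for some
polynomial $g$ of degree at most $2r+2$.
\end{Thm}

By (c), Mattner's list of candidates cannot be shortened without a hypothesis on $g$. To see
that its length can be of order $n^{r+1}$ for fixed $r$, take distinct
$q_1,\dots,q_r\in\mathopen]0,1\mathclose[$ and prescribe
$\sum_ip_i^\ell=n(1+\sum_jq_j^\ell)/(r+2)$ for $\ell\in\underline r$, which amounts to
prescribing $r$ moments. By the implicit function theorem there is an $\eta>0$ such that any
multiplicities of $0,q_1,\dots,q_r,1$ with sum $n$, each within $\eta n$ of $n/(r+2)$, are
realised after moving the $q_j$ slightly. The bound in (b), in contrast, does not involve $r$.
We do not claim that every element of $D_s$ is needed.

Condition~\eqref{eq:s} holds with a small $s$ for many standard functions. Let $\Delta$ denote
the forward difference. Since $V^-(u)\le V^-(\Delta u)+1$, one may always take
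$s=V^-(\Delta^{r+1}g)$. Suppose next that, for some $j\le r$, the function $\Delta^jg$ vanishes
outside $k\ge1$ pairs of adjacent integers. Altering two adjacent values of a function adds at
most two sign changes, so $V^-(\Delta^j(g-\pi))\le r-j+2k$, and one may take $s=2k-1$. Thus
$s=3$ works for interval probabilities if $r\ge1$. Likewise $s=1$ works for point
probabilities, for tail probabilities if $r\ge1$, and for $g(x)=|x-a|$ if $r\ge2$. In the last
three cases one and the same list of at most $2n$ laws yields all the exact bounds, and
by~\eqref{eq:law} at most $r/2+1$ factors need comprise more than one trial. Given mean and
variance, for instance, these bounds are attained at laws of the form
$\delta_j\ast\B_{k,t}\ast\B_{t'}$ or $\B_{k,t}\ast\B_{n-k,t'}$.

As for other constraints, Theorem~\ref{thm:main} applies with $N=r+1\le n$ if
$h_1,\dots,h_r,g$ are any distinct positive powers of $x$, by Descartes' rule of signs, or if
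they are indicators of distinct sets $\{k,\dots,n\}$ with $k\in\underline n$.

The results can also be read without probability. If $a<b$, and $f:[a,b]^n\to\R$ is symmetric
and affine in each variable, then $f\big((a+(b-a)p_i)_{i\in\underline n}\big)=\BC_p\,g$, where
$g(k)$ is the value of $f$ at a vertex with exactly $k$ coordinates equal to $b$. So
Theorem~\ref{thm:main} locates an extremum of one such function given $r$ others, with $N$ read
off from the values at the vertices.

The closest earlier work, besides Mattner's, concerns real-rooted polynomials. Riener and
Schabert (2022, Theorem 2.8 and Corollary 2.10) bound the number of distinct roots under
arbitrary linear constraints on the coefficients. The first inequality in~\eqref{eq:main}, taken
alone, is an interval version of their result, and Lemma~\ref{lem:few} repeats their argument.
Alternation of simple and multiple values is known for extrema of one power sum given others:
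see Ursell (1959), Arnold (1986), Meguerditchian (1992), and Lien and Schabert (2024,
Theorem 2.12). Brady (2011, Theorem 5.2) treats sums $\sum_if(p_i)$ with $f^{(r+1)}\ge0$, and
Acevedo et al.\ (2023, Theorems 2.4 and 3.1) connect the alternation with Gale's evenness
condition. These patterns correspond to $N=r+1$. Hoeffding (1956) finds the multiplicities for
convex $g$ and for tail probabilities, given the mean. What is added here is the index bound for
arbitrary $g$, $h_\ell$ and $N$, its converse, and the resulting lists.

The index itself is classical. It is a discrete form of the index of Markov--Krein theory, for
which see Karlin and Studden (1966), and it describes the faces of cyclic polytopes, by Shephard
(1968). Here it is applied to the jumps of the parameter, rather than to the support of the law.

The main step below is Lemma~\ref{lem:key}. It shows that a suitably averaged Lagrange function
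solves a linear recurrence with negative characteristic roots, and therefore has to oscillate.

\section{Proofs}

\begin{Lem}\label{lem:index}
Let $J\subseteq\nn$ and $p\in\Sigma$.

\textup{(a)} The index is increasing with respect to inclusion, and~\eqref{eq:main} defines a
closed subset of $\Sigma$.

\textup{(b)} If $\#J\le k\le n$, then some $J'$ with $J\subseteq J'\subseteq\nn$ has $\#J'=k$
and $\ind J'\le\max\{k,\ind J\}$.

\textup{(c)} If $u:\nn\to\R$ is nonnegative outside $J$, then $V^-(u)\le\ind J$.

\textup{(d)} If $J(p)\ne\nn$, then $H\coloneqq M(p)\cup R(p)$ is nonempty. Let $\omega$ be the
number of pairs of neighbouring elements of $H$ which enclose an odd number of elements of
$Q(p)\setminus M(p)$. Then
\[
 2\,\#M(p)+\#R(p)\ \le\ \ind J(p)\ =\ \#Q(p)+\#H-\omega\ \le\ n.
\]
\end{Lem}
\begin{proof}
(a) Adding a point affects at most two runs, and two odd inner runs merge into an odd inner
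run. So the number of odd inner runs drops by at most one, and the index does not decrease. If
$p^k\to p$, then $J(p)\subseteq J(p^k)$ for large $k$, which gives closedness.

(b) Add points one at a time. If there is an odd inner run, add the point just to its right.
This lowers the number of odd inner runs by one and preserves the index. If there is none, add
the least missing point of $\nn$. Then there is still none, and the index is the cardinality.

(c) Give the sign $+$ to all points outside $J$ and to all zeros of $u$. A run of length $L$
then accounts for at most $L$ changes if it is not inner, and for an even number, at most $L+1$,
if it is inner.

(d) If $i\in\nn\setminus J(p)$, then $p_i=p_{i+1}\in H$, and this identifies the runs of
$\nn\setminus J(p)$ with the elements of $H$. The inner runs of $J(p)$ thus correspond to the
neighbouring pairs in $H$, a pair enclosing $k$ elements of $Q(p)\setminus M(p)$ giving a run of
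length $k+1$. Hence there are $\#H-1-\omega$ odd inner runs, which proves the equality. The
inequalities follow from $0\le\omega\le\#Q(p)-\#M(p)$ and $\#Q(p)+\#H\le n$.
\end{proof}

A \emph{signing} of a function $u$ on a finite set $X\subseteq\R$ is a function
$\sigma:X\to\{-1,1\}$ with $\sigma u\ge0$. The least number of sign changes of a signing is
$V^-(u)$, and we denote the greatest by $V^+(u)$. Thus $V^+(u)\ge d$ means that $u$
\emph{alternates weakly} at some points $x_0<\dots<x_d$, that is, the numbers $(-1)^ju(x_j)$ are
all nonnegative or all nonpositive. Clearly $V^-$ is lower semicontinuous. The next lemma is
standard in the theory of total positivity; compare Karlin (1968).

\begin{Lem}\label{lem:vd}
\textup{(a)} Let $0<\rho_1<\dots<\rho_k$, $a\in\R^k\setminus\{0\}$, and
$w(x)\coloneqq\sum_ja_j\rho_j^x$. Then $V^+(w|_X)\le V^-(a)$ for every finite $X\subseteq\R$.

\textup{(b)} Let $k\in\N$, $u:\underline k_0\to\R$, $0<t<1$, and
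$w(x)\coloneqq(1-t)u(x)+tu(x+1)$ for $0\le x<k$. Then $V^+(w)\le V^+(u)$.
\end{Lem}
\begin{proof}
(a) By Descartes' rule for exponential sums (P\'olya and Szeg\H o, 1976, Part V, Problem~77),
$w$ has at most $V^-(a)$ real zeros, counted with multiplicity. Let $P$ be the monic polynomial
with exactly these zeros, so that $w/P$ has constant sign on $\R$. If $w$ alternates weakly at
$d+1$ points with $d>V^-(a)$, then so does $P$. Its divided difference at these points vanishes
and is a sum of terms of one sign. Hence $P$ vanishes at all $d+1$ points, which is impossible.

(b) Suppose, say, that $(-1)^jw(x_j)\ge0$ for $x_0<\dots<x_d$. Put $y_j\coloneqq x_j$ if
$(-1)^ju(x_j)\ge0$. Otherwise put $y_j\coloneqq x_j+1$, and then $(-1)^ju(y_j)>0$. So
$(-1)^ju(y_j)\ge0$ and $y_j\le y_{j+1}$ throughout. Equality $y_j=y_{j+1}$ could occur only with
$y_j=x_j+1$, and is then excluded by the strict inequality.
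\end{proof}

For a polynomial $P(z)=\sum_xP_xz^x$ of degree at most $n$, put
$\langle P,u\rangle\coloneqq\sum_xP_xu(x)$. With $\varphi_t(z)\coloneqq1+t(z-1)$ we have
\[
 \BC_p\,u=\langle F_p,u\rangle,\qquad\text{where }F_p\coloneqq\prod_{i=1}^n\varphi_{p_i}.
\]
For $0<t<1$, the zero of $\varphi_t$ is $-\rho_t$, with $\rho_t\coloneqq(1-t)/t$.

\begin{Lem}\label{lem:few}
Every problem of type $(r,N)$ has a maximiser $p$ with $\#Q(p)\le r$.
\end{Lem}
\begin{proof}
The maximisers form a nonempty compact set. Choose $p$ in it such that the coefficient vector of
$F_p$ has the largest Euclidean norm, and put $A\coloneqq\prod_{t\in Q(p)}\varphi_t$. If
$\#Q(p)>r$, then there is a polynomial $P\ne0$ of degree less than $\#Q(p)$ such that
$W\coloneqq(z-1)PF_p/A$ satisfies $\langle W,h_\ell\rangle=0$ for $\ell\in\underline r$. For
small $\tau>0$, the polynomials $A\pm\tau(z-1)P$ have degree $\#Q(p)$, only simple negative
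zeros, and the value $1$ at $z=1$. So they are products of $\#Q(p)$ factors $\varphi_t$, and
$F_p\pm\tau W$ belong to points of $D$. Their average is $F_p$, so both points are maximisers.
One of the two polynomials has a larger norm than $F_p$, a contradiction.
\end{proof}

\begin{Lem}\label{lem:key}
Let $p$ be a maximiser of a problem of type $(r,N)$, with $J(p)\ne\nn$. Then some
$u\in U\setminus\{0\}$ has $V^+(u)\ge\ind J(p)$.
\end{Lem}
\begin{proof}
Write $Q,M,R,F$ for $Q(p),M(p),R(p),F_p$, and let $H,\omega$ be as in Lemma~\ref{lem:index}(d).

\smallskip\emph{Step 1: Multipliers.}
For small $\alpha\in\R^Q$ and $\beta\in[0,\infty[^H$, we alter $F$ as follows. For
$t\in Q\setminus M$, replace the factor $\varphi_t$ by $\varphi_{t+\alpha_t}$. For $t\in M$,
replace one factor $\varphi_t^2$ by
\[
 \varphi_{t+\alpha_t}^2-\beta_t(z-1)^2
 =\varphi_{t+\alpha_t+\sqrt{\beta_t}}\,\varphi_{t+\alpha_t-\sqrt{\beta_t}}.
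\]
If $0\in R$, replace one factor $\varphi_0$ by $\varphi_{\beta_0}$, and if $1\in R$, replace one
factor $\varphi_1$ by $\varphi_{1-\beta_1}$. The result generates a convolution of $n$ Bernoulli
laws, and depends polynomially on $(\alpha,\beta)$.

We apply the Fritz John multiplier rule (Mangasarian and Fromovitz, 1967), which needs no
constraint qualification. It gives a nontrivial linear combination of the objective and the
equality constraint functions whose derivatives at $(0,0)$ vanish in each $\alpha_t$ and are
nonpositive in each $\beta_t$. Take the same combination of $g,h_1,\dots,h_r$, and subtract its
expectation under $\BC_p$. This is a function $u\in U$, nonzero by linear independence, with
\begin{align}
 \langle F,u\rangle=0,\qquad\langle(z-1)F/\varphi_t,u\rangle&=0&&\text{for }t\in Q,\label{eq:first}\\
 \langle(z-1)^2F/\varphi_t^2,u\rangle&\ge0&&\text{for }t\in M,\label{eq:second}\\
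 \langle(z-1)F,u\rangle&\le0&&\text{if }0\in R,\label{eq:zero}\\
 \langle(1-z)F/z,u\rangle&\le0&&\text{if }1\in R.\label{eq:one}
\end{align}

\smallskip\emph{Step 2: A recurrence.}
Put
\[
 A\coloneqq\prod_{t\in Q}\varphi_t,\qquad A_M\coloneqq\prod_{t\in M}\varphi_t,\qquad
 G\coloneqq\frac F{AA_M},\qquad d\coloneqq\#Q+\#M.
\]
Let $X$ consist of $0,\dots,d$, together with $d+1$ if $0\in R$, and with $-1$ if $1\in R$. For
$x\in X$, the product $z^xG$ is a polynomial of degree at most $n$, so we may define
$v(x)\coloneqq\langle z^xG,u\rangle$. Now $G$ is a power of $z$ times a product of factors
$\varphi_t$ with $0<t<1$. Hence $v$ arises from $u$ by repeated averaging as in
Lemma~\ref{lem:vd}(b), a shift, and a restriction, and therefore
\begin{equation}\label{eq:uv}
 V^+(u)\ge V^+(v).
\end{equation}
The polynomials $A$ and $(z-1)A/\varphi_t$, $t\in Q$, form a basis of the polynomials of degree
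at most $\#Q$, as evaluation at $1$ and at the points $-\rho_t$ shows. So~\eqref{eq:first} gives
$\langle z^xA_MG,u\rangle=0$ for $0\le x\le\#Q$. This is a linear recurrence for
$v(0),\dots,v(d)$ with characteristic polynomial $A_M$, whose zeros $-\rho_t$ are simple.
Consequently there is an $a\in\R^H$ with
\begin{equation}\label{eq:w}
 w(x)\coloneqq(-1)^xv(x)=a_1\mathbf1_{\{-1\}}(x)+\sum_{t\in M}a_t\rho_t^x
 +a_0\mathbf1_{\{d+1\}}(x)\quad\text{for }x\in X.
\end{equation}
Here and below, the term with $a_0$ or $a_1$ is present only if $0\in R$ or $1\in R$,
respectively. For every Laurent polynomial $P=\sum_{x\in X}P_xz^x$ we obtain
\begin{equation}\label{eq:eval}
 \langle PG,u\rangle=-a_1P_{-1}+\sum_{t\in M}a_tP(-\rho_t)+(-1)^{d+1}a_0P_{d+1}.
\end{equation}

\smallskip\emph{Step 3: The signs of the coefficients.}
We claim that
\[
 \sigma_t\coloneqq(-1)^{\#\{t'\in Q\setminus M\,:\,t'>t\}}\quad\text{for }t\in H
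\]
defines a signing of $a$. For $t\in M$, take $P=(z-1)^2AA_M/\varphi_t^2$. This polynomial has
degree $d$ and vanishes at $-\rho_{t'}$ for $t'\in M\setminus\{t\}$. Since
$\varphi_{t'}(-\rho_t)=(t-t')/t$, and the factors with $t'\in M\setminus\{t\}$ occur squared,
$P(-\rho_t)$ is nonzero with sign $\sigma_t$. So~\eqref{eq:second} and~\eqref{eq:eval} give
$\sigma_ta_t\ge0$.

If $0\in R$, take $P=(z-1)AA_M$. Only the last term in~\eqref{eq:eval} remains, and
$P_{d+1}>0$. So~\eqref{eq:zero} gives $(-1)^da_0\ge0$, where $(-1)^d=(-1)^{\#Q-\#M}=\sigma_0$.
If $1\in R$, take $P=(1-z)AA_M/z$. Only the first term remains, and $P_{-1}>0$.
So~\eqref{eq:one} gives $a_1\ge0$, while $\sigma_1=1$. This proves the claim. As $\sigma$ has
exactly $\omega$ sign changes, $V^-(a)\le\omega$.

\smallskip\emph{Step 4: Counting.}
By~\eqref{eq:w}, $w$ is the limit on $X$, as $\eta\downarrow0$, of the exponential sums
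\[
 a_1\eta^{x+1}+\sum_{t\in M}a_t\rho_t^x+a_0\eta^{d+1-x}.
\]
For small $\eta$, their bases decrease as $t\in H$ increases. Lemma~\ref{lem:vd}(a) and lower
semicontinuity give $V^-(w)\le\omega$; this is trivially true also if $a=0$. Multiplying a
signing of $w$ by $(-1)^x$ yields a signing of $v$, and interchanges changes and non-changes of
sign between adjacent points. Hence
\[
 V^+(v)\ge\#X-1-\omega=\#Q+\#H-\omega=\ind J(p)
\]
by Lemma~\ref{lem:index}(d), and~\eqref{eq:uv} completes the proof.
\end{proof}

The two remaining lemmas concern moments. With $S_\ell(p)\coloneqq\sum_{i=1}^np_i^\ell$,
expanding $F_p(1-y)$ in two ways gives the identity of formal power series
\begin{equation}\label{eq:series}
 \sum_{k\ge0}(-y)^k\,\BC_p\binom{\cdot}{k}=\exp\Big(-\sum_{\ell\ge1}S_\ell(p)\frac{y^\ell}\ell\Big).
\end{equation}
So the first $k$ moments of $\BC_p$ and the numbers $S_1(p),\dots,S_k(p)$ determine each other.
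The argument for the next lemma is classical; compare Brady (2011, Remark 3.1).

\begin{Lem}\label{lem:alt}
Let $p,p'\in\Sigma$ be distinct, $k\in\N_0$, and let $\BC_p$ and $\BC_{p'}$ have the same first
$k$ moments. Then $y(i)\coloneqq(p'_{i+1}-p'_i)-(p_{i+1}-p_i)$, $i\in\nn$, satisfies
$V^-(y)\ge k+1$. In particular $\ind J(p)>k$.
\end{Lem}
\begin{proof}
The right-continuous step function
$\xi(t)\coloneqq\sum_{i=1}^n(\mathbf1_{\{p_i\le t\}}-\mathbf1_{\{p_i'\le t\}})$ is not zero, and
$\int_0^1\ell t^{\ell-1}\xi(t)\,\mathrm dt=S_\ell(p')-S_\ell(p)=0$ for $\ell\in\underline k$.
If $\xi$ had fewer than $k$ sign changes, some polynomial $P\ne0$ of degree less than $k$ would
satisfy $P\xi\ge0$, and hence $\int_0^1P\xi>0$. So $\xi$ has strictly alternating signs at some
points $t_0<\dots<t_k$.

Choose $i_j$ with $p_{i_j}\le t_j<p'_{i_j}$ if $\xi(t_j)>0$, and with $p'_{i_j}\le t_j<p_{i_j}$
if $\xi(t_j)<0$. For $j<k$ we get $p_{i_j}<p_{i_{j+1}}$ in the first case and
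$p'_{i_j}<p'_{i_{j+1}}$ in the second, so $i_0<\dots<i_k$. Thus $p'-p$ has strictly alternating
signs at these indices, and it vanishes at $0$ and $n+1$. Its increments $y$ therefore have
strictly alternating signs at $k+2$ indices. Finally $y\ge0$ outside $J(p)$, so
Lemma~\ref{lem:index}(c) gives the last claim.
\end{proof}

The following lemma uses the linearisation behind the proof of the half-degree principle by
Riener (2012), carried one degree further.

\begin{Lem}\label{lem:lin}
Let $p^0\in\Sigma$, $m\in\N_0$, $d_\ell(p)\coloneqq S_\ell(p)-S_\ell(p^0)$, and
$D^0\coloneqq\{p\in\Sigma:d_\ell(p)=0\text{ for }\ell\in\underline m\}$. To the polynomials
$\Phi(x)=\sum_{\ell=0}^{2m+2}\Phi_\ell x^\ell$ one can assign polynomials $g_\Phi$, linearly in
$\Phi$, with $g_1=0$ and $\deg g_\Phi=\deg\Phi$ for nonconstant $\Phi$, such that
\begin{equation}\label{eq:lin}
 \BC_p\,g_\Phi=\sum_{i=1}^n\big(\Phi(p_i)-\Phi(p_i^0)\big)-\frac{\Phi_{2m+2}}{m+1}\,d_{m+1}(p)^2
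 \quad\text{for }p\in D^0.
\end{equation}
Suppose also that $\#Q(p^0)\le m$. Let $\Psi(x)$ be $\prod_{t\in Q(p^0)}(x-t)^2$, multiplied by
$x$ if $0\in R(p^0)$ and by $1-x$ if $1\in R(p^0)$. Then $\BC_p\,g_\Psi$ vanishes at $p^0$ and
is positive elsewhere on $D^0$.
\end{Lem}
\begin{proof}
Divide~\eqref{eq:series} by the same identity for $p^0$, and multiply the coefficient of $y^\ell$
by $-\ell$. On the left we get the expectation under $\BC_p$ of a polynomial of degree $\ell$
which does not depend on $p$. Assign it to $\Phi(x)=x^\ell$. On the right, for $p\in D^0$, we get
$d_\ell$ if $1\le\ell\le2m+1$, and $d_{2m+2}-d_{m+1}^2/(m+1)$ if $\ell=2m+2$. This
proves~\eqref{eq:lin}.

Put $T\coloneqq Q(p^0)\cup R(p^0)$. On $[0,1]$, the polynomial $\Psi$ is nonnegative with zero
set $T$. Further, $\Psi_{2m+2}=-1$ if $\#T=m+2$, and $\Psi_{2m+2}=0$ otherwise. Hence
$\BC_p\,g_\Psi\ge0$ on $D^0$. Equality forces all $p_i$ into $T$, and $d_\ell(p)=0$ for
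$0\le\ell<\#T$. This Vandermonde system determines the multiplicities of the values in $T$, so
$p=p^0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
To pass from $V^-$ to $V^+$, we use the familiar device of Gaussian smoothing. For
$0<\theta<1$ and $x\in\nn$, put
\[
 (K_\theta u)(x)\coloneqq\sum_{y=0}^n\theta^{(x-y)^2}u(y)\Big/\sum_{y=0}^n\theta^{(x-y)^2}.
\]
The linear map $K_\theta$ fixes constants and tends to the identity as $\theta\to0$, so it is
invertible for small $\theta$. Up to a positive factor, $(K_\theta u)(x)$ equals
$\sum_y\theta^{y^2}u(y)(\theta^{-2y})^x$. Lemma~\ref{lem:vd}(a) thus gives
\begin{equation}\label{eq:smooth}
 V^+(K_\theta u)\le V^-(u)\le N\quad\text{for }u\in U\setminus\{0\}.
\end{equation}

Let $p^*$ be a maximiser of the given problem. For small $\theta$, consider the problem with
objective $K_\theta g$, constraint functions $K_\theta h_\ell$, and prescribed values
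$\BC_{p^*}K_\theta h_\ell$. It is of type $(r,N)$. By Lemma~\ref{lem:few} it has a maximiser
$p^\theta$ with $\#J(p^\theta)\le r+1\le n$. By Lemma~\ref{lem:key} and~\eqref{eq:smooth},
$\ind J(p^\theta)\le N$.

Let $p$ be a limit point of $p^\theta$ as $\theta\to0$. Then $p\in D$, and $p$ is a maximiser
because $\BC_{p^\theta}K_\theta g\ge\BC_{p^*}K_\theta g$. It satisfies~\eqref{eq:main} by
Lemma~\ref{lem:index}(a). Finally, \eqref{eq:main} implies~\eqref{eq:law} by
Lemma~\ref{lem:index}(d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Put $r\coloneqq\#J-1$ and $N\coloneqq\ind J$. Since $J$ is the jump set of some point,
$N\le n$ by Lemma~\ref{lem:index}(d). We use only polynomials of degree at most $N$. Then
\eqref{eq:N} holds, and linear independence as polynomials implies linear independence on $\nn$.
The plan is to start from a point covered by Lemma~\ref{lem:lin}, and to force some of its blocks
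of equal coordinates to split.

\smallskip\emph{Step 1: The starting point.}
Form $J^0\subseteq J$ by keeping every second element of each run. In a run containing $0$, keep
the largest element and proceed downwards. In every other run, keep the smallest element and
proceed upwards. Then $J^0$ has no adjacent elements, and counting run by run gives
$\ind J^0=N$. Fix $p^0\in\Sigma$ with $J(p^0)=J^0$, and put
\[
 Q\coloneqq Q(p^0)=M(p^0),\quad T\coloneqq Q\cup R(p^0),\quad m\coloneqq\#Q,\quad
 I_t\coloneqq\{i\in\underline n:p^0_i=t\},\quad n_t\coloneqq\#I_t.
\]
Lemma~\ref{lem:index}(d) gives $N=m+\#T\le2m+2$. We use the notation of Lemma~\ref{lem:lin}, so
that $\deg\Psi=N>m$. If $J=J^0$, we prescribe the first $m$ moments of $\BC_{p^0}$, take
$g=-g_\Psi$, and are done. So assume $J\ne J^0$.

Call $j\in\nn$ a \emph{position of $t\in T$} if $p^0_j=p^0_{j+1}=t$. Each $j\in J\setminus J^0$
is a position of some $t$. By construction, either $j-1\in J^0$, and then $t>0$ and
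$j=\min I_t$, or $j=0$, and then $t=0$ and $I_0=\{1\}$. These values $t$ are therefore distinct,
and form a set $T'$ with $\#T'=r-m\ge1$.

Put $t_*\coloneqq p^0_L$, where $L\coloneqq\min(\nn\setminus J)$. By our treatment of a run
containing $0$, we have $t_*\in T\setminus T'$, and every $t\in T$ below $t_*$ belongs to $T'$,
with $n_t=2$ unless $t=0$.

\smallskip\emph{Step 2: An expansion.}
For $p\in D^0$, put
\[
 v_t\coloneqq\sum_{i\in I_t}(p_i-t)^2\ \text{ for }t\in Q,\qquad
 v_t\coloneqq\sum_{i\in I_t}|p_i-t|\ \text{ for }t\in T\setminus Q,\qquad
 v\coloneqq\sum_{t\in T}v_t,
\]
and $b_t\coloneqq\sum_{i\in I_t}(p_i-t)$ for $t\in Q$. Implied constants below depend only on
$p^0$ and on the fixed polynomials involved. Taylor's formula gives, for any polynomial $\Phi$,
\[
 \sum_{i=1}^n\big(\Phi(p_i)-\Phi(p_i^0)\big)=\sum_{t\in Q}\Phi'(t)b_t+O(v).
\]
For $\deg\Phi\le m$ the left side vanishes, while $\Phi'$ can take arbitrary values on $Q$.
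Hence $b_t=O(v)$, and then also $d_{m+1}(p)=O(v)$.

For $w\in\R^T$, Hermite interpolation gives a polynomial $\Phi^w$ of degree at most $N$, unique
up to an additive constant, such that $(\Phi^w)'(t)=0$ and $(\Phi^w)''(t)=2w_t$ for $t\in Q$,
$(\Phi^w)'(0)=w_0$ if $0\in T$, and $(\Phi^w)'(1)=-w_1$ if $1\in T$. Then
$g^w\coloneqq g_{\Phi^w}$ is linear in $w$, and has degree greater than $m$ if $w\ne0$.
By~\eqref{eq:lin} and Taylor's formula,
\begin{equation}\label{eq:exp}
\begin{split}
 \BC_p\,g^w&=\sum_{t\in T}w_tv_t+\frac16\sum_{t\in Q}(\Phi^w)'''(t)\sum_{i\in I_t}(p_i-t)^3+O(v^2)\\
 &=\sum_{t\in T}w_tv_t+O(v^{3/2})\qquad\text{for }p\in D^0.
\end{split}
\end{equation}
We have $g_\Psi=g^{w^+}$ for a vector $w^+$ with positive entries.

\smallskip\emph{Step 3: The objective.}
There is a $w^*\in\R^T$ with
\begin{equation}\label{eq:star}
 w^*=0\text{ on }T',\quad w^*>0\text{ on }T\setminus T',\quad
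 (\Phi^{w^*})'''(t)>0\text{ for }t\in T'\cap Q\text{ with }t>t_*.
\end{equation}
To see this, put $t^-\coloneqq t$ for $t\in T'$. For $t\in T\setminus T'$ with $t>t_*$, choose
$t^-$ strictly between $t$ and its predecessor in $T$. Consider
\[
 \pm\prod_{t\in Q}(x-t)\prod_{t\in T\setminus\{t_*\}}(x-t^-),
\]
with the sign $-$ exactly if $1\in T$. This polynomial has degree $N-1$ and vanishes on $Q$, so
it equals $(\Phi^{w^*})'$ for some $w^*$, and clearly $w^*=0$ on $T'$. Regard the sign $-$ as a
factor belonging to the element $1$. At any $t\in T$ with $t\ge t_*$, the factors belonging to
each other element of $T$ have a positive product. The factors belonging to $t$ itself then give
the remaining assertions of~\eqref{eq:star}.

\smallskip\emph{Step 4: The constraints.}
For $t\in Q$ and $1\le k<n_t$, let $y_{t,k}\in\R^{I_t}$ be the unit vector with sum zero whose
first $k$ entries are equal and negative, and whose other entries are equal. The sum of the cubes
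of its entries is
\[
 \gamma_t(k)\coloneqq\frac{2k-n_t}{\sqrt{n_tk(n_t-k)}},
\]
which is strictly increasing in $k$.

For small $\eps>0$, modify $p^0$ by adding $\sqrt\eps\,y_{t,1}$ on $I_t$ for each
$t\in T'\cap Q$, and by moving the coordinate with index $\min I_t$ into $]0,1[$ by $\eps$ for
each $t\in T'\setminus Q$. This changes $S_1,\dots,S_m$ by $O(\eps)$. We restore them by
translating each block $I_t$, $t\in Q$, by $O(\eps)$. The implicit function theorem permits
this, since the Jacobian $(\ell n_tt^{\ell-1})_{\ell\in\underline m,\,t\in Q}$ is invertible. We
obtain a point $p^\eps\in D^0$ with $v_t=\eps\mathbf1_{T'}(t)+O(\eps^2)$ for $t\in T$.

Fix $t_1\in T'$, and let $e^t$ denote the standard basis vectors of $\R^T$. Take
$g\coloneqq-g^{w^*}$ and the $r$ constraint functions
\[
 x,\dots,x^m,\qquad g^{w^+},\qquad g^{e^t}\ \text{ for }t\in T'\setminus\{t_1\},
\]
with their expectations under $\BC_{p^\eps}$ prescribed. The vectors $w^+$, $w^*$ and these
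$e^t$ are linearly independent, as one sees by looking first at the coordinate $t_1$ and then at
$t_*$. So we have a problem of type $(r,N)$.

\smallskip\emph{Step 5: For small $\eps$, every maximiser $p$ satisfying~\eqref{eq:main} has
$J(p)=J$.}
The estimates in this step are uniform over such $p$, as $\eps\to0$. We have
$\BC_p\,g_\Psi=O(\eps)$. By Lemma~\ref{lem:lin} and compactness of $D^0$ it follows that
$p\to p^0$, and then~\eqref{eq:exp} gives $v=O(\eps)$. Next,
$\BC_p\,g^{w^*}\le\BC_{p^\eps}g^{w^*}=O(\eps^{3/2})$ gives $v_t=O(\eps^{3/2})$ for $t\notin T'$.
The constraints now yield $v_t=\eps+O(\eps^{3/2})$, first for $t\in T'\setminus\{t_1\}$ and then
for $t=t_1$.

If $J(p)$ contains no position of $t$, then $v_t=b_t^2/n_t=O(\eps^2)$ in case of $t\in Q$, and
$v_t=0$ otherwise. So, for small $\eps$, the set $J(p)$ contains a position $j_t$ of each
$t\in T'$, and it also contains $J^0$. These are already $r+1$ elements, so there are no others.
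In particular $v_t=O(\eps^2)$ for $t\notin T'$.

For $t\in T'\cap Q$, put $k_t\coloneqq j_t-\min I_t+1$. On $I_t$ we then have
$p-t=\sqrt\eps\,y_{t,k_t}+O(\eps)$. The first line of~\eqref{eq:exp} therefore gives
\[
 0\ge\BC_p\,g^{w^*}-\BC_{p^\eps}g^{w^*}
 =\frac{\eps^{3/2}}6\sum_{t\in T'\cap Q}(\Phi^{w^*})'''(t)\big(\gamma_t(k_t)-\gamma_t(1)\big)+O(\eps^2).
\]
For $t<t_*$ we have $n_t=2$ and so $k_t=1$. For $t>t_*$, the display and~\eqref{eq:star} force
$k_t=1$ once $\eps$ is small. If $0\in T'$, then $j_0=0$, the only position of $0$. Hence
$J(p)=J$, except possibly if $1\in T'$ and $j_1$ exceeds $j\coloneqq\min I_1=\max J$. But in that
case $J(p)$ consists of $J\setminus\{j\}$ and the separate run $\{j_1\}$. Then
$\ind J(p)>\ind(J\setminus\{j\})\ge\ind J^0=N$, contrary to~\eqref{eq:main}.

\smallskip\emph{Step 6: Uniqueness.}
Fix such an $\eps$. The vectors of the first $N$ moments of the laws $\BC_p$, $p\in D$, form a
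compact subset of $\R^N$. Its support function is convex, hence differentiable almost
everywhere, so almost every linear functional has only one maximiser on this set. Choose
accordingly polynomials $g_k\to g$ of degree at most $N$ such that, for each $k$, all maximisers
for $g_k$ share their first $N$ moments.

For large $k$, replacing $g$ by $g_k$ gives a problem of type $(r,N)$. By
Theorem~\ref{thm:main} it has a maximiser $p^{(k)}$ satisfying~\eqref{eq:main}, and by the last
claim of Lemma~\ref{lem:alt} it has no other. Along a subsequence, $p^{(k)}$ converges to a
maximiser for $g$ which satisfies~\eqref{eq:main}, and hence has jump set $J$ by Step~5. For
large $k$ in this subsequence we get $J\subseteq J(p^{(k)})$, with equality since
$\#J(p^{(k)})\le r+1=\#J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
(a) Suppose that $p\ne p'$ both have the stated property. The function $y$ of
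Lemma~\ref{lem:alt} has strictly alternating signs at some $r+2$ indices. Those of them with
$y>0$ lie in $J(p')$, and no two of these are adjacent integers. So at most $k$ of them lie
outside $C$. The same holds for those with $y<0$, which lie in $J(p)$. Thus
$r+2\le\#C+2k=r+1$, a contradiction.

(b) There are at most $\sum_{j\le s}\binom{n-1}j$ choices for $C\setminus\{0,n\}$. For each, the
parity of $\#C$ leaves at most two choices for $C\cap\{0,n\}$. With (a), this bounds $\#D_s$.

Assume~\eqref{eq:s}. If $g$ agrees on $\nn$ with a polynomial of degree at most $r$, then every
point of $D$ is a maximiser, and we may replace $g$ by $x^{r+1}$. So we may assume that we have
a problem of type $(r,r+1+s)$. Let $p$ be a maximiser as in Theorem~\ref{thm:main}. By
Lemma~\ref{lem:index}(b), $J(p)$ is contained in a set $J'$ with $r+1$ elements and at most $s$
odd inner runs. Form $C$ by taking one endpoint of each odd run of $J'$, choosing $0$ or $n$
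where the run contains it. Then $\#(C\setminus\{0,n\})\le s$, and $J'\setminus C$ is a disjoint
union of $(r+1-\#C)/2$ sets $\{j,j+1\}$. Hence $p\in D_s$. For the minimum, apply this to $-g$.

(c) Apply Lemma~\ref{lem:lin} with $m=r$ and the given point as $p^0$, and take $g=-g_\Psi$.
\end{proof}

\section*{References}
{\footnotesize
Where an arXiv identifier is given, theorem numbers refer to the arXiv version. The works of
Arnold, Meguerditchian and Ursell are cited following the accounts of Acevedo et al.\ and of Lien
and Schabert, and Chebyshev's following Mattner's.

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Acevedo, J., Blekherman, G., Debus, S. and Riener, C. (2023). The wonderful geometry of the
Vandermonde map. arXiv:2303.09512.
\item Arnold, V.I. (1986). Hyperbolic polynomials and Vandermonde mappings.
\emph{Funct. Anal. Appl.} \textbf{20}, 125--127.
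\item Brady, Z. (2011). Inequalities and higher order convexity. arXiv:1108.5249.
\item Chebyshev, P.L. (1846). D\'emonstration \'el\'ementaire d'une proposition g\'en\'erale de
la th\'eorie des probabilit\'es. \emph{J. Reine Angew. Math.} \textbf{33}, 259--267.
\item Hoeffding, W. (1956). On the distribution of the number of successes in independent trials.
\emph{Ann. Math. Statist.} \textbf{27}, 713--721.
\item Karlin, S. (1968). \emph{Total Positivity, Vol.~I}. Stanford University Press.
\item Karlin, S. and Studden, W.J. (1966). \emph{Tchebycheff Systems: With Applications in
Analysis and Statistics}. Interscience.
\item Kleiner, I. (2026). Why distance two is exceptional for Poisson-binomial point
probabilities. arXiv:2610.10664.
\item Lien, A. and Schabert, R. (2024). Shellable slices of hyperbolic polynomials and the degree
principle. arXiv:2402.05702.
\item Mangasarian, O.L. and Fromovitz, S. (1967). The Fritz John necessary optimality conditions
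in the presence of equality and inequality constraints. \emph{J. Math. Anal. Appl.} \textbf{17},
37--47.
\item Mattner, L. (2022). Extreme expectations of Bernoulli convolutions given their first few
moments are attained at shifted convolutions of as few binomials. arXiv:2204.06040.
\item Meguerditchian, I. (1992). A theorem on the escape from the space of hyperbolic
polynomials. \emph{Math. Z.} \textbf{211}, 449--460.
\item Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real
zeros. \emph{J. Combin. Theory Ser. A} \textbf{77}, 279--303.
\item P\'olya, G. and Szeg\H o, G. (1976). \emph{Problems and Theorems in Analysis II}. Springer.
\item Riener, C. (2012). On the degree and half-degree principle for symmetric polynomials.
\emph{J. Pure Appl. Algebra} \textbf{216}, 850--856.
\item Riener, C. and Schabert, R. (2022). Linear slices of hyperbolic polynomials and positivity
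of symmetric polynomial functions. arXiv:2203.08727.
\item Shephard, G.C. (1968). A theorem on cyclic polytopes. \emph{Israel J. Math.} \textbf{6},
368--372.
\item Ursell, H.D. (1959). Inequalities between sums of powers. \emph{Proc. London Math. Soc. (3)}
\textbf{9}, 432--450.
\end{list}}
\end{document}
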